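# Velocity jump processes with singular forces: ergodicity and optimal convergence rates for arbitrary force decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity jump process underlying the BOUNCE integrator was shown by Monmarché, Weisman, Lagardère and Piquemal to be ergodic for periodic $\mathcal C^2$ forces. We treat singular forces. Under one integrability condition on the potential, the process is non-explosive and ergodic from every initial state, for every locally bounded measurable decomposition of the forces. We then show that a weighted Poincaré inequality is necessary and sufficient for all decompositions of a given growth to converge exponentially fast in $L^2$, and we find the optimal dependence of the rate on the friction and on the size of the decomposition. The criterion is verified for force fields with Lennard-Jones, Coulomb, bond, angle and torsion terms, in periodic boxes and in droplets. For Lennard-Jones interactions, every decomposition into pieces of order $r^{-13}$ converges exponentially fast, and the exponent 13 is optimal.

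## I. INTRODUCTION

Molecular dynamics (MD) estimates canonical averages from long trajectories, whose cost is dominated by the evaluation of the forces. Monmarché, Weisman, Lagardère and Piquemal [1] reduced this cost by keeping only part of the force in a Langevin diffusion and replacing the rest by random reflections of the velocity, of the kind introduced in [2]. The method was developed further in [3]. Theorem 1 of [1] states that time averages of bounded observables converge when the positions lie in a torus and all the forces are $\mathcal C^2$. The singular forces used in actual simulations are explicitly left aside.

The closest later result is due to Gouraud, Journel and Monmarché [4]. For a variant with smoothed rates and coordinate-wise jumps, they prove exponential convergence of the semigroup and of its derivatives, and they analyse the numerical scheme. Their potential is smooth with a bounded Hessian, and their jump forces are bounded. General decompositions appear in the hypocoercivity theory of [5], for smooth potentials whose Hessian is bounded below. For singular potentials, exponential convergence is known for the Langevin diffusion without jumps [6–9]; see also [10] for more general diffusions and [11] for ergodic averages under weak regularity. These exponential rates concern potentials that diverge at their singularities. Torsion energies do not: they are bounded, while their forces blow up when three bonded atoms align.

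This paper allows singularities in both the drift and the jumps, and never differentiates the forces. We first define the process and prove that it is ergodic for every decomposition (Theorem 1). We then characterize exponential convergence and give its rate (Theorem 2). Finally, after some simple examples, we treat full force fields (Theorem 3).

The upper bound in Theorem 2 follows the space-time Poincaré approach of [12], which was developed in [13] and applied to jump processes in [14]. Localizing this approach at the scale $1/|\nabla U|$ is an idea of [15], where the potential is $\mathcal C^2$ and $|\nabla^2U|\le C(1+|\nabla U|)$.

## II. METHOD

### A. Sampling with singular forces: requirements

Consider $N$ atoms with positions $q$, momenta $p$, mass matrix $M$ and inverse temperature $\beta$, and let $d=3N$. We use the reduced variables
$$x=\beta^{1/2}M^{1/2}q,\qquad v=\beta^{1/2}M^{-1/2}p,\qquad U(x)=\beta E_{pot}(q)+\text{const},\qquad \Sigma=M^{-1}.$$
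Forces are multiplied accordingly by $\beta^{1/2}M^{-1/2}$. The position lies in a connected open subset $\mathcal O$ of $\mathbb X$, where $\mathbb X$ is $\mathbb R^d$ or a flat torus. The following is assumed throughout.

**Assumption 1.** *The function $U:\mathcal O\to\mathbb R$ is locally Lipschitz and $\nu=e^{-U}dx$ is a probability measure. There is a locally Lipschitz $\Phi:\mathcal O\to\mathbb R$ that tends to $+\infty$ at every point of $\partial\mathcal O$ and satisfies $|\nabla\Phi|\in L^1(\nu)$.*

The condition on $\Phi$ is void if $\mathcal O=\mathbb X$. If $U$ diverges at $\partial\mathcal O$ and the force is $\nu$-integrable, one can take $\Phi=U$. Some condition is needed, since a free particle leaves a ball in finite time.

Fix a smooth non-increasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $\chi_n=\chi(\Phi-n)\chi(|x|-n)$, omitting the second factor on a torus. These functions are Lipschitz with compact support in $\mathcal O$, and
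$$\chi_n\uparrow1,\qquad \nu(|\nabla\chi_n|)\to0. \tag{1}$$

Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^d$. The Gibbs measure on $\mathcal Z=\mathcal O\times\mathbb R^d$ is $\mu=\nu\otimes\mathcal N=e^{-H}dz$, where $z=(x,v)$ and $H=U+|v|^2/2+\frac d2\log 2\pi$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\langle v\rangle=(1+|v|^2)^{1/2}$. Gradients of locally Lipschitz functions are set to zero where they do not exist.

### B. The jump process

A *decomposition* is a finite family of locally bounded Borel vector fields $F_0,\dots,F_K$ on $\mathcal O$ such that $\sum_iF_i=\nabla U$ almost everywhere. For $i\ge1$, put
$$\lambda_i(x,v)=\max(0,v\cdot F_i(x)),\qquad R_i(x,v)=\Big(x,\;v-2\frac{v\cdot F_i(x)}{|F_i(x)|^2}F_i(x)\Big),$$
with $R_i$ the identity where $F_i=0$. Given a friction $\gamma>0$, the process $Z=(X,V)$ of [1] follows
$$dX=V\,dt,\qquad dV=-F_0(X)\,dt-\gamma\Sigma V\,dt+\sqrt{2\gamma\Sigma}\,dB$$
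and jumps from $z$ to $R_i(z)$ at rate $\lambda_i(z)$. Its generator is
$$\mathcal L=v\cdot\nabla_x-F_0\cdot\nabla_v+\mathcal L_O+\mathcal L_J,$$
$$\mathcal L_Of=\gamma\nabla_v\cdot(\Sigma\nabla_vf)-\gamma\Sigma v\cdot\nabla_vf,\qquad \mathcal L_Jf=\sum_{i\ge1}\lambda_i\,(f\circ R_i-f).$$

On compact subsets of $\mathcal Z$, the rates are bounded and the diffusion has a unique weak solution by Girsanov's theorem. This defines a strong Markov process up to the time $\zeta$ at which it has left every compact set. Both $X$ and $|V|$ have continuous paths. We set $P_tf(z)=\mathbb E_z[f(Z_t);\,t<\zeta]$.

Each $R_i$ is an involution that preserves the Lebesgue measure. The Lebesgue adjoint of $\mathcal L$ is therefore
$$\mathcal L^\dagger\psi=-v\cdot\nabla_x\psi+\nabla_v\cdot\big((F_0+\gamma\Sigma v)\psi+\gamma\Sigma\nabla_v\psi\big)+\sum_{i\ge1}\big((\lambda_i\psi)\circ R_i-\lambda_i\psi\big).$$
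Since $\lambda_i-\lambda_i\circ R_i=v\cdot F_i$, every $f$ that is invariant under all the $R_i$ satisfies
$$\mathcal L^\dagger(fe^{-H})=e^{-H}\big(-v\cdot\nabla_xf+F_0\cdot\nabla_vf+\mathcal L_Of\big). \tag{2}$$

## III. THEORETICAL SETTINGS

### A. Ergodicity of the continuous-time process

**Theorem 1.** *For every decomposition, every $\gamma>0$ and every initial state $z\in\mathcal Z$, the following hold.*

*(i) Almost surely $\zeta=\infty$, and $\mu$ is the unique invariant probability measure.*

*(ii) For $t>0$ the law of $Z_t$ has a bounded density with respect to $\mu$. It converges to $\mu$ in total variation as $t\to\infty$.*

*(iii) For every locally bounded Borel $\varphi\in L^1(\mu)$, almost surely*
$$\frac1t\int_0^t\varphi(Z_s)\,ds\longrightarrow\mu(\varphi).$$

No growth condition is imposed on the $F_i$. The proof rests on three lemmas. In this section, $c$ and $C$ depend only on $d,\gamma,\Sigma$.

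### B. Short-time estimates

Fix $z_0=(x_0,v_0)\in\mathcal Z$. The sets
$$D_r=\{|x-x_0|\le r,\ \langle v\rangle\le\langle v_0\rangle+r\}$$
are invariant under the reflections. Let $\tau_r$ be the exit time from the interior of $D_r$. Choose $A\ge1$ such that the closed ball with centre $x_0$ and radius $1/A$ is embedded in $\mathcal O$, and
$$\langle v\rangle\Big(1+\sum_{i=0}^K|F_i(x)|\Big)\le A\quad\text{on } D:=D_{1/A}. \tag{3}$$
Every large enough $A$ is suitable.

Put $\mathcal L_0=v\cdot\nabla_x+\gamma\nabla_v\cdot\Sigma\nabla_v$ and $\mathcal B=\mathbf 1_D(\mathcal L-\mathcal L_0)$. Let $\tilde P_t$ be the semigroup of the process on $\mathbb R^{2d}$ with generator $\mathcal L_0+\mathcal B$. This process has the same law as $Z$ until it leaves the interior of $D$.

**Lemma 1.** *Let $0<h\le cA^{-2}$ and let $f$ be bounded and Borel.*

*(a) $\sup|\tilde P_hf|\le Ch^{-2d}\int|f|\,dz$.*

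*(b) For smooth $\psi$ supported in the interior of $D$,*
$$\int(\tilde P_hf-f)\psi\,dz=\int_0^h\!\!\int\tilde P_sf\;\mathcal L^\dagger\psi\,dz\,ds.$$

*(c) If $z\in D_r$, $r+\delta\le1/A$ and $h\le c\delta^2$, then $\mathbb P_z(\tau_{r+\delta}\le h)\le e^{-c\delta^2/h}$.*

*Proof.* The semigroup $S_t$ of $\mathcal L_0$ has kernel
$$t^{-2d}g\big(t^{-3/2}(x'-x-tv),\,t^{-1/2}(v'-v)\big),$$
where $g$ is a fixed non-degenerate Gaussian density. Hence $S_t$ and $\sqrt t\,\nabla_vS_t$ have norm at most $C$ on $L^1(dz)$ and on bounded functions, and at most $Ct^{-2d}$ from the first space to the second. By (3), for $t\le1$,
$$\|\mathcal BS_t\|_{1\to1}+\|\mathcal BS_t\|_{\infty\to\infty}\le CAt^{-1/2},\qquad\|\mathcal BS_t\|_{1\to\infty}\le CAt^{-1/2-2d}.$$

Itô's formula applied to $S_{h-s}f$ gives
$$\tilde P_hf=S_hf+\int_0^h\tilde P_s\mathcal BS_{h-s}f\,ds,$$
first for continuous $f$, then for Borel $f$ by a monotone class argument. For $A\sqrt h$ small, iteration yields
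$$\tilde P_h=\sum_{n\ge0}\int_{t_0+\dots+t_n=h}S_{t_0}\mathcal BS_{t_1}\cdots\mathcal BS_{t_n}\,dt_1\cdots dt_n .$$
One of the $t_j$ is at least $h/(n+1)$. Use the $1\to\infty$ bound for that factor. The $n$-th term then has $1\to\infty$ norm at most $C((n+1)/h)^{2d}(CA\sqrt h)^n$, and summing gives (a).

The same series can be differentiated in $v$, which gives $\sup|\nabla_v\tilde P_sf|\le Cs^{-1/2}\sup|f|$. It also shows that $\tilde P_hf=S_hf+\int_0^hS_{h-s}\mathcal B\tilde P_sf\,ds$. Thus $\tilde P_sf$ is a weak solution of $\partial_su=\mathcal L_0u+\mathcal Bu$ with initial value $f$, which is (b).

For (c), note that before the exit $X$ moves by at most $Ah\le c\delta$. The continuous semimartingale $\langle V\rangle$ has drift at most $CA$ and quadratic variation at most $Ch$. For $c$ small, an exit forces its martingale part to exceed $\delta/2$. The exponential martingale inequality concludes. ∎

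### C. Markov generator and energy estimate

**Lemma 2.** *The process is non-explosive and $\mu$ is invariant. If $f$ is bounded and Borel and $u_t=P_tf$, then for all $t>0$ and $\psi\in\mathcal C_c^\infty(\mathcal Z)$,*
$$\int(u_t-f)\psi\,dz=\int_0^t\!\!\int u_s\,\mathcal L^\dagger\psi\,dz\,ds, \tag{4}$$
$$2\gamma\int_0^t\|\Sigma^{1/2}\nabla_vu_s\|^2ds\le\|f\|^2-\|u_t\|^2. \tag{5}$$

*Proof. Step 1: the equation.* By a partition of unity, we may assume that $\psi$ is supported in some $D_{1/(2A)}$. Then so is $\mathcal L^\dagger\psi$. On this set, Lemma 1(c) gives $|P_sg-\tilde P_s(\mathbf 1_Dg)|=o(h)$, uniformly in $s\le h$ and $|g|\le\sup|f|$. By Lemma 1(b), equation (4) holds for such $g$ at time $h$, up to a uniform error $o(h)$. Take $h=t/n$ and $g=P_{kh}f$, sum over $0\le k<n$, and let $n\to\infty$. This proves (4).

By mollification and truncation, (4) extends to test functions that are Lipschitz and compactly supported in $x$, and smooth in $v$ with rapidly decaying derivatives.

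*Step 2: invariance and non-explosion.* Take $\psi=\chi_ne^{-H}$. By (2), $\mathcal L^\dagger\psi=-e^{-H}v\cdot\nabla\chi_n$, so (1) gives $\mu(P_tf)=\mu(f)$. In particular $P_t1=1$ almost everywhere. For every $z_0$ and small $h$,
$$\mathbb P_{z_0}(\zeta\le t+h)\le\mathbb P_{z_0}(\tau_{1/A}\le h)+\tilde P_h\big(\mathbf 1_D(1-P_t1)\big)(z_0).$$
The last term vanishes by Lemma 1(a). Letting $h\to0$ shows that $\zeta=\infty$ from every point.

*Step 3: the energy estimate.* In the sense of distributions,
$$(\partial_t-v\cdot\nabla_x)u=\nabla_v\cdot(\gamma\Sigma\nabla_vu+g_1)+g_0,$$
where $g_1=-(F_0+\gamma\Sigma v)u$ and $g_0=\gamma(\operatorname{tr}\Sigma)u+\mathcal L_Ju$ are locally bounded.

Mollify in $(t,x)$ only. Then $u^\varepsilon$ solves the same equation with data $g_1^\varepsilon,g_0^\varepsilon$, and the left-hand side is now locally bounded. Interior elliptic regularity in $v$ shows that $u^\varepsilon\in H^1_{loc}$. We may therefore test with $\eta^2u^\varepsilon$, where $\eta$ is a smooth compactly supported cutoff. Young's inequality then bounds $\int\eta^2|\nabla_vu^\varepsilon|^2$ uniformly in $\varepsilon$. Hence $\nabla_vu\in L^2_{loc}$, and $\nabla_vu^\varepsilon\to\nabla_vu$ in $L^2_{loc}$.

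Multiplying the mollified equation by $2u^\varepsilon$ and passing to the limit gives
$$\partial_t(u^2)=\mathcal L(u^2)-2\gamma|\Sigma^{1/2}\nabla_vu|^2-\sum_{i\ge1}\lambda_i(u\circ R_i-u)^2 .$$
Drop the last sum and test with $\chi_n(x)\chi(|v|-m)e^{-H}$ times a non-negative test function of time. Let $m\to\infty$, then $n\to\infty$. Since $u$ is bounded, (1) and (2) make the contribution of $\mathcal L(u^2)$ vanish. By monotone convergence,
$$\frac d{dt}\|u_t\|^2\le-2\gamma\|\Sigma^{1/2}\nabla_vu_t\|^2$$
in the sense of distributions. By invariance and Jensen's inequality, $\|u_t\|$ is non-increasing on $[0,\infty)$. This gives (5) for every $t$. ∎

### D. From almost every initial state to every initial state

**Lemma 3.** *If $A$ is chosen as in (3), then for all $t\ge A^{-2}$ and all Borel $f\ge0$,*
$$P_tf(z_0)\le CA^{4d}e^{H(z_0)}\mu(f). \tag{6}$$

*Proof.* We may assume that $f$ is bounded. We iterate over nested sets, as in the classical local maximum principles. For a small $\varepsilon>0$, put $\delta_k=2^{-k}/A$, $h_k=\varepsilon\delta_k^2$ and
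$$r_k=\sum_{j=1}^k\delta_j,\qquad t_k=A^{-2}-\sum_{j=1}^kh_j,\qquad\omega_k=\sup\{P_tf(z):z\in D_{r_k},\ t\ge t_k\}.$$
For $z\in D_{r_{k-1}}$ and $t\ge t_{k-1}$, the strong Markov property at $\tau_{r_k}\wedge h_k$ and Lemma 1(c) give
$$P_tf(z)\le\tilde P_{h_k}(\mathbf 1_DP_{t-h_k}f)(z)+e^{-c/\varepsilon}\omega_k .$$
By (3), $H\le H(z_0)+2$ on $D$. By invariance, $\int_DP_{t-h_k}f\,dz\le e^{H(z_0)+2}\mu(f)$. Fix $\varepsilon$ so small that $e^{-c/\varepsilon}\le2^{-4d-1}$. Then Lemma 1(a) yields
$$\omega_{k-1}\le C2^{4dk}A^{4d}e^{H(z_0)}\mu(f)+2^{-4d-1}\omega_k.$$
Since $\omega_k\le\sup f$, iteration gives (6). ∎

*Proof of Theorem 1.* Lemma 2 gives non-explosion and invariance. Lemma 3 gives the bounded density, since $A$ may be taken arbitrarily large.

For the convergence in total variation, let $f_n$ be any sequence with $|f_n|\le1$ and $\mu(f_n)=0$. By (5), there are $t_n\in[0,n]$ such that $u^n_s=P_{t_n+s}f_n$ satisfies $\int_0^1\|\nabla_vu^n_s\|^2ds\le C/n$.

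Let $u$ be a weak-$*$ limit point of $(u^n)$ in $L^\infty((0,1)\times\mathcal Z)$. It solves $\partial_su=\mathcal Lu$ and does not depend on $v$. Thus $\partial_su=v\cdot\nabla_xu$ for all $v$, and $u$ is constant because $\mathcal O$ is connected. Its mean is zero, so $u^n\to0$ weakly-$*$.

The transition laws are absolutely continuous, so for every $z$,
$$P_{t_n+2}f_n(z)=\int_0^1P_{2-s}u^n_s(z)\,ds\longrightarrow0.$$
By dominated convergence and contraction in $L^1(\mu)$, we get $\mu(|P_{n+2}f_n|)\to0$. Then (6) gives $P_{n+3}f_n(z)\to0$. The sequence $(f_n)$ was arbitrary and the total variation distance to $\mu$ is non-increasing, so (ii) follows.

Statement (ii) implies that $\mu$ is the only invariant law and that the stationary process is mixing. Birkhoff's theorem gives (iii) for $\mu$-almost every initial state. It then holds for every initial state, since the law of $Z_1$ is absolutely continuous and $\int_0^1|\varphi(Z_s)|\,ds<\infty$. ∎

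## IV. THE RATE OF CONVERGENCE

### A. A necessary and sufficient condition

A *length scale* is a bounded Lipschitz function $\ell:\mathbb X\to\mathbb R_+$ such that $\{\ell>0\}=\mathcal O$ and $\ell|\nabla U|$ is bounded. The *size* of a decomposition is
$$\Lambda=\sup_{\mathcal O}\ \ell\sum_{i=0}^K|F_i|.$$
We say that (P) holds if there is a constant $C_P$ such that, for all bounded locally Lipschitz $\phi$ on $\mathcal O$,
$$\operatorname{Var}_\nu(\phi)\le C_P\int\ell^2|\nabla\phi|^2\,d\nu. \tag{P}$$
Let $\|P_t-\mu\|$ be the operator norm on $L^2(\mu)$, and let $t_{rel}=\inf\{t:\|P_t-\mu\|\le1/2\}$.

**Theorem 2.** *Let $\ell$ be a length scale. The constants $c,\Lambda_0>0$ below depend only on $U$, $\ell$ and $\Sigma$.*

*(i) Suppose that (P) holds. For every $\gamma>0$ and every decomposition of size $\Lambda<\infty$,*
$$\|P_t-\mu\|\le2e^{-\kappa t},\qquad\kappa=\frac{c\,\gamma}{1+\gamma^2+\Lambda^2}. \tag{7}$$
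*Moreover, there is a constant $C'$ such that for all $z=(x,v)\in\mathcal Z$, $t\ge1$ and $\varphi\in L^2(\mu)$,*
$$|P_t\varphi(z)-\mu(\varphi)|\le C'\Big(\frac{\langle v\rangle}{\ell(x)}\Big)^{2d}e^{H(z)/2}\,e^{-\kappa t}\,\|\varphi\|. \tag{8}$$

*(ii) The rate is optimal. For every $\Lambda\ge\Lambda_0$, some decomposition with $K=1$ and size at most $\Lambda$ satisfies $t_{rel}\ge c(1+\gamma^2+\Lambda^2)/\gamma$ for all $\gamma>0$.*

*(iii) The condition is necessary. If (P) fails, some decomposition with $K=1$ and finite size satisfies $\|P_t-\mu\|=1$ for all $t\ge0$ and $\gamma>0$.*

In particular, (8) gives exponential convergence in $\chi^2$ divergence and in total variation from every initial state.

### B. Interpretations

The length $\ell$ is the distance over which each piece of the force does a work of order $k_BT$ at most. To see why the weight in (P) is $\ell^2$, consider
$$K=1,\qquad F_0=\nabla W,\qquad F_1=\nabla U-\nabla W. \tag{9}$$
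The partial energy $\mathcal E=W+|v|^2/2$ is conserved both by the Hamiltonian part of the motion and by the bounces. Only the thermostat changes it. If $|\nabla W|$ is of order $\Lambda/\ell$, the position therefore diffuses across the level sets of $W$ with a coefficient of order at most $\gamma\ell^2/\Lambda^2$. Parts (ii) and (iii) make this obstruction rigorous, and part (i) shows that no decomposition does worse.

### C. A discrete form of the Poincaré inequality

In the rest of this section, $c$ and $C$ do not depend on $\gamma$ or on the decomposition. After multiplying $\ell$ by a constant, we may assume that it is 1-Lipschitz and smaller than both $1$ and the injectivity radius of $\mathbb X$.

By Vitali's lemma, $\mathcal O$ is covered by balls $B_j=B(x_j,r_j)$, $j\in J$, with $r_j=\ell(x_j)/100$, such that the balls $\frac15B_j$ are disjoint. Put $B_j^*=10B_j$ and $m_j=\nu(B_j)$. On $B_j^*$ we have $0.9\le\ell/\ell(x_j)\le1.1$, and the oscillation of $U$ is at most $C$. A volume count shows that the $B_j^*$ have bounded overlap. In particular $\sum_jm_j<\infty$.

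Write $j\sim k$ if $2B_j\cap2B_k\ne\emptyset$. This graph is connected and has bounded degree. For $j\sim k$ we have $B_k\subset B_j^*$ and $m_k\le Cm_j$. Fix a smooth partition of unity $(\theta_j)$ with $\theta_j$ supported in $2B_j$ and $|\nabla\theta_j|\le C/r_j$. Finally, put
$$\mathcal D(a)=\sum_j\sum_{k\sim j}m_j(a_j-a_k)^2.$$
The next lemma is a discretization argument of a classical type; see [16].

**Lemma 4.** *Condition (P) is equivalent to each of the following:*
$$\inf_{b\in\mathbb R}\sum_jm_j(a_j-b)^2\le C\mathcal D(a)\quad\text{for all bounded }(a_j), \tag{10}$$
$$\operatorname{Var}_\nu(\phi)\le C\sum_j\inf_{b\in\mathbb R}\int_{B_j^*}(\phi-b)^2d\nu\quad\text{for all bounded Borel }\phi. \tag{11}$$

*Proof.* Assume (P) and let $\phi=\sum_ka_k\theta_k$. On $B_j$,
$$|\phi-a_j|+\ell|\nabla\phi|\le C\sum_{k\sim j}|a_k-a_j|. \tag{12}$$
This gives (10) with $b=\nu(\phi)$.

Assume (10). Let $a_j$ be the $\nu$-average of $\phi$ on $B_j^*$, and let $o_j=\int_{B_j^*}(\phi-a_j)^2d\nu$. For $j\sim k$, integration over $B_j\subset B_j^*\cap B_k^*$ gives $m_j(a_j-a_k)^2\le2o_j+2o_k$. Also $\nu((\phi-b)^2)\le2\sum_jo_j+2\sum_jm_j(a_j-b)^2$. Together these give (11).

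Finally, (11) and the Poincaré inequality on balls imply (P). ∎

### D. Exponential convergence

We use Nečas' inequality [17]. If $Q$ is a bounded connected Lipschitz domain and $\rho\in L^2(Q)$, then
$$\inf_b\|\rho-b\|_{L^2(Q)}\le C_Q\sup\Big\{\int_Q\rho\operatorname{div}\Psi\ :\ \Psi\in\mathcal C_c^\infty(Q),\ \|\nabla\Psi\|_{L^2(Q)}\le1\Big\}. \tag{13}$$
By an affine change of variables, one constant serves for all cylinders $Q=I\times B_j^*$ where $I$ is an interval with $r_j\le|I|\le2r_j$. On these cylinders we also have $\|\Psi\|_{L^2(Q)}\le Cr_j\|\nabla\Psi\|_{L^2(Q)}$.

*Proof of Theorem 2(i).* Let $f$ be bounded with $\mu(f)=0$, and let $u_t=P_tf$. Write $[\,\cdot\,]$ for the average in $v$ under $\mathcal N$. Set $\rho=[u]$ and $w=u-\rho$.

The operator $\mathcal V=\mathcal L-v\cdot\nabla_x$ acts only on $v$ and annihilates $\rho$. For fixed $x$, its adjoint in $L^2(\mathcal N)$ is
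$$\mathcal V^*g=F_0\cdot(\nabla_vg-vg)+\mathcal L_Og+\sum_{i\ge1}\big((\lambda_ig)\circ R_i-\lambda_ig\big).$$
For $g\in\{1,v_1,\dots,v_d\}$, it follows that $\|\mathcal V^*g\|_{L^2(\mathcal N)}\le C(\gamma+\Lambda/\ell)$. Testing (4) against these $d+1$ functions times the Gaussian density gives, in the sense of distributions in $(t,x)$,
$$\partial_t\rho=\nabla_x\cdot[vw]+[w\,\mathcal V^*1],\qquad\partial_{x_k}\rho=\partial_t[v_kw]-\nabla_x\cdot[v_kvw]-[w\,\mathcal V^*v_k].$$
Insert these identities into (13) on a cylinder $Q=I\times B_j^*$. Since $r_j(\gamma+\Lambda/\ell)\le\gamma+\Lambda$ on $B_j^*$, we obtain
$$\inf_b\int_Q(\rho-b)^2\,dx\,dt\le C(1+\gamma^2+\Lambda^2)\int_Q[w^2]\,dx\,dt. \tag{14}$$
The oscillation of $U$ on $B_j^*$ is bounded, so $dx$ may be replaced by $d\nu$.

By invariance, $\nu(\rho_t)=0$ for all $t$. Apply (11) to $\rho_t$ and integrate over $t\in(0,1)$. For each $j$, cut $(0,1)$ into intervals of length between $r_j$ and $2r_j$, and use (14) on each. The bounded overlap gives
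$$\int_0^1\|\rho_t\|^2dt\le C(1+\gamma^2+\Lambda^2)\int_0^1\|w_t\|^2dt.$$
The Gaussian Poincaré inequality gives $\|w_t\|\le\|\nabla_vu_t\|$. With (5), this yields
$$\|u_1\|^2\le\int_0^1\|u_t\|^2dt\le T\big(\|f\|^2-\|u_1\|^2\big),\qquad T=\frac{C(1+\gamma^2+\Lambda^2)}{\gamma}\ge1.$$
By density, $\|P_1-\mu\|^2\le T/(1+T)$. Iteration gives (7) with $\kappa=1/(4T)$.

For (8), condition (3) holds at $z$ with $A=4(1+\Lambda)\langle v\rangle/\ell(x)$. Put $g=P_{t-1}\varphi-\mu(\varphi)$. By Lemma 3,
$$|P_1g(z)|^2\le P_1(g^2)(z)\le C_\gamma A^{4d}e^{H(z)}\|g\|^2,$$
and (7) bounds $\|g\|$. ∎

### E. Slow decompositions

Let $f\in\mathcal C_c^\infty(\mathcal Z)$ be non-zero and invariant under the reflections, with $v\cdot\nabla_xf=F_0\cdot\nabla_vf$. Put $g=f-\mu(f)$. By (2), (4) and (5),
$$\|g\|^2-\mu(gP_tg)=\gamma\int_0^t\mu(\nabla_vP_sg\cdot\Sigma\nabla_vf)\,ds\le C\sqrt{\gamma t}\,\|g\|\,\|\nabla_vf\|.$$
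Consequently,
$$\|P_t-\mu\|\ge1-C\sqrt{\gamma t}\,\frac{\|\nabla_vf\|}{\operatorname{Var}_\mu(f)^{1/2}}. \tag{15}$$
For the decomposition (9) with $W$ smooth, this applies to any such $f$ that is locally a function of $\mathcal E$. We will also use that $\operatorname{Var}_\mu(f)\ge\|f\|^2/2$ whenever $\mu(f\ne0)\le1/2$.

*Proof of Theorem 2(ii).* Fix $W_0\in\mathcal C_c^\infty(\mathcal O)$ with values in $[-3,0]$, equal to $-3$ on some ball, and such that $\nu(W_0\ne0)\le1/2$. Take $W=aW_0$ in (9), with $a=c\Lambda$. For $c$ small and $\Lambda\ge\Lambda_0$ large, we have $a\ge1$ and the size is at most $\Lambda$.

The function $f=\chi(2+\mathcal E/a)$ has compact support and vanishes where $W_0=0$. It equals $1$ where $W_0=-3$ and $|v|\le1$. Thus $\operatorname{Var}_\mu(f)\ge c$, while $\|\nabla_vf\|\le C/a$. By (15), $t_{rel}\ge c\Lambda^2/\gamma$.

Next fix a non-constant $\phi\in\mathcal C_c^\infty(\mathcal O)$ and put $g=\phi-\nu(\phi)$. By (2), (4), a Gaussian integration by parts and (5),
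$$\|g\|^2-\mu(gP_tg)=\int_0^t\mu(\nabla_vP_sg\cdot\nabla\phi)\,ds\le C\sqrt{t/\gamma}.$$
Hence $t_{rel}\ge c\gamma$. The two lower bounds give (ii). ∎

*Proof of Theorem 2(iii). Step 1: sets with a small boundary.* For $\mathcal A\subset J$, let $m(\mathcal A)=\sum_{j\in\mathcal A}m_j$, and let $\partial\mathcal A$ be the set of vertices at graph distance $1$ from $\mathcal A$. We claim that for every finite $J_0$ and every $\varepsilon>0$, some finite $\mathcal A\subset J\setminus J_0$ satisfies $m(\partial\mathcal A)<\varepsilon m(\mathcal A)$.

This is Cheeger's argument. Suppose that the claim fails for some $\varepsilon$ and $J_0$, which we may take non-empty. Since $m(J)<\infty$, the inequality $m(\partial\mathcal A)\ge\varepsilon m(\mathcal A)$ extends to infinite $\mathcal A\subset J\setminus J_0$. Let $a$ be bounded and zero on $J_0$. Applying the inequality to the sets $\{a^2>s\}$ and integrating in $s$ gives
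$$\varepsilon\sum_jm_ja_j^2\le\sum_j\sum_{k\sim j}m_j|a_j^2-a_k^2|\le C\mathcal D(a)^{1/2}\Big(\sum_jm_ja_j^2\Big)^{1/2}.$$
For a general bounded $a$, subtract a constant so that $a$ vanishes at one point of $J_0$. By connectedness, $a_j^2\le C_{J_0}\mathcal D(a)$ on $J_0$. Applying the last display to $a\mathbf 1_{J\setminus J_0}$ then proves (10). This contradicts the failure of (P), and the claim follows.

We can therefore choose finite sets $\mathcal A_n$ inductively, with $m(\partial\mathcal A_n)<m(\mathcal A_n)/n$ and with $\mathcal A_n$ at distance more than $2n$ from the previous sets.

*Step 2: the decomposition.* Let $a_j$ be the graph distance from $j$ to $\bigcup_n\mathcal A_n$, and let $W=\sum_ja_j\theta_j$. Then $|W-a_j|\le1$ on $B_j$, and $\ell|\nabla W|\le C$ by (12). So (9) has finite size.

*Step 3: almost conserved functions.* Fix $k\ge2$ and $n\ge k+3$. Define
$$\Omega^0=\bigcup_{j\in\mathcal A_n}B_j,\qquad\Omega=\bigcup_{\operatorname{dist}(j,\mathcal A_n)\le k+2}B_j,\qquad f=\mathbf 1_\Omega(x)\,\chi(\mathcal E-k).$$
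Each point of $\partial\Omega$ lies in a ball $B_j$ with $a_j=k+3$, and $f$ vanishes on that ball. Thus $f$ is smooth and compactly supported, and (15) applies.

Since the degree is bounded and neighbouring weights are comparable,
$$\nu(\Omega\setminus\Omega^0)\le C_k\,m(\partial\mathcal A_n)\le C_k'\,\nu(\Omega^0)/n.$$
The $\mathcal A_n$ are disjoint, so $\nu(\Omega)\to0$ as $n\to\infty$. On $\Omega^0$ we have $f=1$ for $|v|^2\le2k-2$. Hence $\operatorname{Var}_\mu(f)\ge c\,\nu(\Omega^0)$ for large $n$, and
$$\limsup_{n\to\infty}\frac{\|\nabla_vf\|^2}{\operatorname{Var}_\mu(f)}\le C\int_{|v|^2\ge2k-2}|v|^2\,d\mathcal N .$$
Letting $k\to\infty$ in (15) gives $\|P_t-\mu\|=1$. ∎

## V. FIRST EXAMPLES

Condition (P) can be checked by the usual Lyapunov argument for Poincaré inequalities [18], written here with a vector field.

**Lemma 5.** *Suppose that $b\in W^{1,1}_{loc}(\mathcal O;\mathbb R^d)$ satisfies $|b|\le C\ell$ and*
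$$\operatorname{div}b-b\cdot\nabla U\ge c-C\mathbf 1_{\mathcal K}\quad\text{a.e.}$$
*for some $c>0$ and some compact $\mathcal K\subset\mathcal O$. Then (P) holds.*

*Proof.* Integrate the inequality against $\chi_n\phi^2\,d\nu$, integrate by parts and use (1). This gives
$$c\,\nu(\phi^2)\le C\int_{\mathcal K}\phi^2d\nu+C\nu\big(|\phi|\,\ell|\nabla\phi|\big).$$
Enclose $\mathcal K$ in a connected finite union of balls that is relatively compact in $\mathcal O$. After subtracting a suitable constant from $\phi$, the ordinary Poincaré inequality on this union gives $\int_{\mathcal K}\phi^2d\nu\le C\nu(\ell^2|\nabla\phi|^2)$. Young's inequality concludes. ∎

**Bounded periodic forces.** On a torus with $U$ Lipschitz, (P) holds with $\ell=1$. In the setting of [1], the $\mathcal C^2$ assumption can thus be replaced by boundedness and measurability, and the rate (7) holds.

**Quadratic confinement.** The potentials of [4] on $\mathbb R^d$ satisfy $|\nabla U|\le C\langle x\rangle$ and $x\cdot\nabla U\ge c|x|^2-C$. Lemma 5 applies with $\ell=1/\langle x\rangle$ and $b=-\ell^2x$. The jump forces may therefore grow linearly.

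**Admissible singular potentials.** As in [6], let $U$ be $\mathcal C^2$ with compact sublevel sets and $\int e^{-U}=1$. Suppose that $|\nabla U|\to\infty$ and $|\nabla^2U|=o(|\nabla U|^2)$ as $U\to\infty$. Integration by parts gives
$$\int\chi(U-n)\big(|\nabla U|^2-\Delta U\big)d\nu\le0.$$
Hence $|\nabla U|\in L^2(\nu)$, and Assumption 1 holds with $\Phi=U$. The function $\ell=1/\langle\nabla U\rangle$ is a length scale, and Lemma 5 applies with $b=-\ell^2\nabla U$. Every decomposition with $|F_i|\le C(1+|\nabla U|)$ therefore converges exponentially fast.

## VI. FULL FORCE FIELDS

### A. The energy

Assumption 1, condition (P) and the finiteness of the size are unaffected by linear changes of variables. We therefore return to the coordinates $q=(q_1,\dots,q_N)$. The atoms lie either in a periodic box or, for a droplet, in the open ball of radius $L$ in $\mathbb R^3$. We consider
$$E_{pot}=E_{rep}+E_{soft}+E_{ang}.$$

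**Repulsions.** Let $\mathcal P$ be any set of pairs of atoms, so that the usual exclusion of bonded pairs is allowed. Let $(r_\alpha)$ list the distances $r_{ij}$ for $(i,j)\in\mathcal P$ and, for a droplet, the distances $L-|q_i|$ to the wall. With $c_\alpha,s_\alpha>0$, set
$$E_{rep}=\sum_\alpha c_\alpha r_\alpha^{-s_\alpha},\qquad G=1+\sum_\alpha r_\alpha^{-s_\alpha-1},\qquad\mathcal O_1=\{r_\alpha>0\text{ for all }\alpha\}.$$
The set $\mathcal O_1$ is connected, because collisions have codimension 3.

**Lower-order terms.** We assume that $E_{soft}$ is locally Lipschitz on $\mathcal O_1$, with $E_{soft}=o(E_{rep})$ and $|\nabla E_{soft}|=o(G)$ as $G\to\infty$. For $s_\alpha=12$, this covers dispersion terms and Coulomb terms of either sign between the pairs of $\mathcal P$. It also covers the smooth Ewald corrections and harmonic bonds. An attractive Coulomb term without a repulsive core is excluded, and in that case the Gibbs measure does not exist.

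**Angles and torsions.** Let $\mathcal C$ be a closed set and $d_{\mathcal C}=\min(1,\operatorname{dist}(\cdot,\mathcal C))$. We assume that for all balls $B$ of radius $r\le1$ and all $\varepsilon\in(0,1]$,
$$\big|B\cap\{d_{\mathcal C}<\varepsilon r\}\big|\le C\varepsilon^2r^d. \tag{16}$$
On $\mathcal O=\mathcal O_1\setminus\mathcal C$, we assume that $E_{ang}$ is bounded and locally Lipschitz, with $|\nabla E_{ang}|\le C/d_{\mathcal C}$.

These conditions hold for finite sums of Lipschitz functions of bond angles and Lipschitz periodic functions of dihedral angles. In a periodic box, we take such terms to be switched off smoothly before a bond reaches half the box length. Indeed, let $\mathcal C$ be the set where two consecutive bond vectors $e,e'$ are collinear, and of length at most half the box in the periodic case.

Locally, $\mathcal C$ lies in a bounded number of algebraic sets $\{e\times e'=0\}$, which have codimension 2. By Wongkew's theorem [19], the $\varepsilon r$-neighbourhood of a real algebraic set of codimension $m$ meets a ball of radius $r$ in a volume at most $C\varepsilon^mr^d$, where $C$ depends only on $d$ and the degree. This gives (16).

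Projecting the shorter bond on the line of the longer one shows that
$$d_{\mathcal C}\le\frac{|e\times e'|}{\max(|e|,|e'|)}\le\min(|e|,|e'|).$$
The unit vectors along $e$, $e'$ and $e\times e'$ therefore have derivatives of order at most $1/d_{\mathcal C}$. The sines and cosines of the bond and dihedral angles are polynomials in these unit vectors, which gives the bound on $\nabla E_{ang}$.

### B. Convergence

**Theorem 3.** *Let $E_{pot}$ be as above and let $\beta>0$. Then Assumption 1 holds, and (P) holds for the length scale $\ell=\min(1/G,d_{\mathcal C})$. Consequently:*

*(i) Theorem 1 applies to every decomposition.*

*(ii) The bounds (7) and (8) hold for every decomposition such that*
$$\sum_{i=0}^K|F_i|\le C\big(G+1/d_{\mathcal C}\big). \tag{17}$$

*(iii) The exponents in (17) are optimal. Let $\alpha\in\mathcal P$ and $\sigma>s_\alpha$. Some decomposition with $K=1$ and $|F_0|+|F_1|\le C(G+1/d_{\mathcal C}+r_\alpha^{-\sigma-1})$ satisfies $\|P_t-\mu\|=1$ for all $t$.*

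Condition (17) holds when $F_1,\dots,F_K$ are bounded and $F_0$ is the remaining force, which is the choice made in BOUNCE. It also holds when the singular terms are shared between drift and jumps through arbitrary bounded switching functions.

The torsions are handled by an improved Poincaré inequality of the type studied in [20]. The maximal function argument that ends the proof is taken from [21].

**Lemma 6.** *Assume (16). For every embedded ball $B$ of radius $r\le1/2$ and every bounded $\phi$ that is locally Lipschitz on $B\setminus\mathcal C$,*
$$\inf_a\int_B(\phi-a)^2\le C\int_B\min(r,d_{\mathcal C})^2|\nabla\phi|^2.$$

*Proof.* Rescale $B$ to the unit ball, and let $\delta$ be the rescaled distance to $\mathcal C$. Fix $x\in B\setminus\mathcal C$. The sets $Q_k=B\cap B(x,2^{1-k})$ are convex, with volume comparable to $2^{-kd}$. Let $a_k$ be a median of $\phi$ on $Q_k$. Since $Q_0=B$, we can take $a_0$ independent of $x$. By continuity, $a_k\to\phi(x)$.

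Let $y$ and $y'$ be independent and uniform in $Q_k$ and $Q_{k+1}$. For $t\in[0,1]$, the point $y_t=(1-t)y+ty'$ lies in $Q_k$ and has density at most $C2^{kd}$.

Call the segment $[y,y']$ *bad* if it meets $\{\delta<\varepsilon2^{-k}\}$. Its length is at most $2^{2-k}$, so a bad segment satisfies $\delta(y_t)<5\varepsilon2^{-k}$ on a set of times of measure at least $\varepsilon$. By Fubini's theorem and (16), the segment is bad with probability at most $C\varepsilon$. Fix $\varepsilon$ so that this probability is at most $1/8$.

By independence, $|\phi(y)-\phi(y')|\ge|a_k-a_{k+1}|$ with probability at least $1/4$. Therefore
$$|a_k-a_{k+1}|\le8\,\mathbb E\big[|\phi(y)-\phi(y')|;\text{ not bad}\big]\le C2^{k(d-1)}\int_{Q_k}|\nabla\phi|\,\mathbf 1_{\{\delta\ge\varepsilon2^{-k}\}}.$$
Sum over $k\ge0$, multiply by $\psi(x)\ge0$ and integrate over $x\in B$. With $\mathcal M$ the Hardy–Littlewood maximal operator, this gives
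$$\int_B|\phi-a_0|\,\psi\le C\int_B|\nabla\phi|\,\mathcal M\psi\sum_{k\ge0:\ \varepsilon2^{-k}\le\delta}2^{-k}\le C\int_B\min(1,\delta)\,|\nabla\phi|\,\mathcal M\psi .$$
Since $\mathcal M$ is bounded on $L^2$, the lemma follows by duality. ∎

*Proof of Theorem 3. Step 1: the energy without angles.* Let $U_1=\beta(E_{rep}+E_{soft})$, let $\nu_1\propto e^{-U_1}dq$, and let $\ell_1=1/G$, extended by zero outside $\mathcal O_1$. The sublevel sets of $G$ are compact. As $G\to\infty$,
$$|\nabla G|\le C\sum_\alpha r_\alpha^{-s_\alpha-2}=o(G^2). \tag{18}$$
Hence $\ell_1$ is a length scale for $U_1$. The function $Ge^{-U_1}$ is bounded and $\mathcal O_1$ has finite volume, so $\nu_1(G)<\infty$. Thus $U_1$, once normalized, satisfies Assumption 1 with $\Phi=-\log\ell_1$.

We use a variant of the vector field of Lu and Mattingly [7]. For a droplet, put $n(y)=|y|$ and $a=2N/L$. For a box, put $a=0$ and let $n$ be even and periodic, equal to $|y|$ near $0$ and smooth elsewhere. In both cases $n+C|y|^2$ is convex on $\mathbb R^3$. Define
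$$Y_i(q)=\sum_{k\ne i}\nabla n(q_i-q_k)-aq_i,$$
where the sum runs over all the other atoms, whatever $\mathcal P$ is.

The field $Y$ is bounded on $\mathcal O_1$, belongs to $W^{1,1}_{loc}$, and satisfies $\operatorname{div}Y\ge-C$. For small $r_{ij}$, the convexity property gives
$$Y\cdot\nabla r_{ij}=2+\sum_{k\ne i,j}\big(\nabla n(q_i-q_k)-\nabla n(q_j-q_k)\big)\cdot\frac{q_i-q_j}{r_{ij}}-ar_{ij}\ \ge\ 2-Cr_{ij}.$$
Near the wall, $Y\cdot\nabla(L-|q_i|)\ge a|q_i|-(N-1)\ge1$. So $Y\cdot\nabla r_\alpha\ge1$ whenever $r_\alpha$ is small, and hence $-Y\cdot\nabla U_1\ge cG-C$. By (18), the field $b=Y/G$ satisfies the hypotheses of Lemma 5. Therefore (P) holds for $(U_1,\ell_1)$.

*Step 2: adding the angles.* By (16), $\mathcal C$ is negligible. Since $E_{ang}$ is bounded, the densities of $\nu$ and $\nu_1$ are comparable. Let $\phi$ be bounded and locally Lipschitz on $\mathcal O$. Apply (11) for $(U_1,\ell_1)$, then Lemma 6 on each ball of the corresponding covering:
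$$\operatorname{Var}_\nu(\phi)\le C\sum_j\inf_b\int_{B_j^*}(\phi-b)^2d\nu_1\le C\int\min(\ell_1,d_{\mathcal C})^2|\nabla\phi|^2\,d\nu.$$
This is (P). Applied to the indicator of a component, it also shows that $\mathcal O$ is connected. The function $\ell$ is a length scale, because $|\nabla E_{pot}|\le C/\ell$.

By (16), the average of $1/d_{\mathcal C}$ on a ball of radius $r\le1$ is at most $C/r$. Summing over the same covering gives $\nu(1/\ell)\le C\nu_1(G)<\infty$. So Assumption 1 holds with $\Phi=-\log\ell$. Statements (i) and (ii) now follow from Theorems 1 and 2.

*Step 3: optimality.* By Theorem 2(iii), it suffices to show that (P) fails for the length scale $\ell'=\min(\ell,r_\alpha^{\sigma+1})$. Suppose that it holds. Put $\phi=r_\alpha^{-\sigma}$ and $p_k=\nu(\phi>k)$. Since $\ell'|\nabla\phi|\le C$, applying (P) to $\min((\phi-k)_+,1)$ gives
$$p_{k+1}\le C(p_k-p_{k+1})$$
for large $k$. Hence $p_k$ decays exponentially.

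On the other hand, consider the configurations where $r_\alpha$ lies between $k^{-1/\sigma}/2$ and $k^{-1/\sigma}$ and all the other distances are bounded below. They give
$$p_k\ge c\,k^{-3/\sigma}\exp\big(-Ck^{s_\alpha/\sigma}\big).$$
Since $s_\alpha<\sigma$, this is a contradiction. ∎

## CONCLUSION AND PERSPECTIVES

The continuous-time process behind BOUNCE samples the canonical measure from every initial state, for singular force fields and for any locally bounded decomposition. For the force fields of Section VI, the convergence is exponential as long as the pieces obey the same bound (17) as the physical terms, and this can fail when they are more singular.

Three questions remain open here. The constants depend on the number of atoms and on the temperature, and we have not estimated this dependence. The jump kernels with partial refreshment of [3, 4] do not conserve $|v|$, which our localization uses. Finally, our results do not address the discretization error of the splitting scheme with singular forces.
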